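# Sharp Bounds for an Accelerated Inexact Proximal Point Algorithm with Growing Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** The accelerated inexact proximal point algorithm of He and Yuan allows any nondecreasing proximal parameters $\lambda_k$, but its error bound, of order $1/(\lambda_1N^2)$, involves only the first one. We determine how far this bound can be improved, in the worst case over all dimensions, smooth convex objectives and accepted steps. If only $\Gamma=\ln(\lambda_N/\lambda_1)\in[6,N]$ is known, the best improvement is a factor $\exp(-\Theta(\Gamma^3/(N^2\ln^3(eN/\Gamma))))$, up to a factor $1+o(1)$. Thus the threshold for a guaranteed gain is $\Gamma\asymp N^{2/3}\ln N$. For $\lambda_k=k^p$ with $p>0$, the worst-case error has exact order $N^{-2-p/3}$, so the accelerated algorithm is slower in the worst case than the unaccelerated one when $p>3/2$.

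**Keywords** Convex minimization · Proximal point algorithm · Inexact · Acceleration · Lower bound

## 1 Introduction

The proximal point algorithm (PPA) [1, 2] can be made faster by enlarging its proximal parameters, or by adding momentum, as Güler [3] did following Nesterov [4]. He and Yuan [5] proposed an inexact PPA which permits both. It combines an easily checked inexact criterion, a fixed momentum sequence and arbitrary nondecreasing parameters. In this paper, we ask what is gained by letting these parameters grow. We prove matching worst-case upper and lower bounds, first in terms of the total growth of the parameters and then for regular polynomial growth.

Section 2 recalls earlier work and states the question precisely. Section 3 describes the runs of the algorithm by finitely many inequalities. In Sect. 4, we improve the bound of [5], and in Sect. 5, we construct examples showing that the improvement is sharp. Section 6 treats polynomially growing parameters, and Sect. 7 concludes.

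## 2 Motivation

Consider the problem
$$\min\{f(x)\mid x\in\Omega\},\tag{1}$$
where $f:\mathbb R^d\to\mathbb R$ is convex with a Lipschitz continuous gradient, $\Omega$ is closed and convex, and a solution $x^*$ exists. We study Algorithm 2 of [5], writing $x_k$ for the point called $x^{k+1}$ there.

> **The accelerated inexact PPA**
>
> **Step 0.** Take a positive nondecreasing sequence $\lambda=\{\lambda_k\}$ and a point $x_0$. Put $y_1=x_0$ and $t_1=1$.
>
> **Step $k$.** Take any $z_k$ for which $x_k=P_\Omega[y_k-\lambda_k\nabla f(z_k)]$ satisfies
> $$\langle z_k-x_k,\nabla f(z_k)-\nabla f(x_k)\rangle\le\frac{\|y_k-x_k\|^2}{2\lambda_k}.\tag{2}$$
> Put
> $$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}).\tag{3}$$

The proof of [5, Theorem 5.1], which follows the pattern of [6], gives
$$f(x_N)-f(x^*)\le\frac{\|x_0-x^*\|^2}{2\lambda_1t_N^2}\le\frac{2\|x_0-x^*\|^2}{\lambda_1(N+1)^2}.\tag{4}$$
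Without momentum, that is, with $y_k=x_{k-1}$, summing the inequalities of [5, Theorem 4.1] gives
$$f(x_N)-f(x^*)\le\frac{\|x_0-x^*\|^2}{2(\lambda_1+\dots+\lambda_N)}.\tag{5}$$
Growth of the parameters improves (5) but leaves (4) unchanged. It is natural to ask whether this is a weakness of the proof or of the algorithm.

If the momentum is adapted to the parameters, the rate $O((\sum_k\sqrt{\lambda_k})^{-2})$ is available [3, 7], and a tight analysis of such an inexact method is given in [8]. For the fixed momentum $1-\alpha/k$ and exact steps with $\lambda_k=k^p$, the rate $O(N^{-2-p})$ was proved in [9] when $p<\alpha-3$. The rule (3) corresponds to $\alpha=3$, so that result admits no growth.

More is known in continuous time. A change of time turns $\ddot x+\frac3t\dot x+t^p\nabla f(x)=0$ into the unscaled equation with damping $\alpha=(6+p)/(2+p)<3$. The subcritical estimate of [10] then gives the rate $O(t^{-2-p/3})$; see also [11], and [12] for constant-step algorithms. Subcritical trajectories can be unbounded [13]. This change of time is not available for the algorithm, and we know of no earlier improvement of (4) that reflects growth of $\lambda$.

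Define
$$W_N(\lambda):=\sup\frac{2\lambda_1t_N^2\,(f(x_N)-f(x^*))}{\|x_0-x^*\|^2},\qquad \Phi_N(\Gamma):=\sup\{W_N(\lambda)\mid\lambda_N\ge e^\Gamma\lambda_1\}.$$
The first supremum is over all $d$, all problems (1), all $x_0\ne x^*$ and all $z_k$ accepted by (2). As in (4), neither the dimension nor the Lipschitz constant is restricted. Thus $\Phi_N(\Gamma)$ is the smallest factor that can be inserted in the first bound of (4) when the parameters have grown by at least $e^\Gamma$. Put
$$\psi_N(\Gamma):=\frac{\Gamma^3}{N^2\ln^3(eN/\Gamma)}\quad(\Gamma\le N),\qquad\psi_N(\Gamma):=\Gamma\quad(\Gamma>N).$$
Our main aim is to prove that, with absolute constants $c,C>0$,
$$\exp\big(-C\psi_N(\Gamma)-CN^{-1/5}\big)\le\Phi_N(\Gamma)\le\exp\big(-c\,\psi_N(\Gamma)\big),\qquad N\ge2,\ \Gamma\ge6.\tag{6}$$

## 3 A Description of the Inexact Criterion

In this section, we eliminate $f$ and $z_k$ from the problem, in the spirit of performance estimation [8, 14, 15].

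Put $t_0=0$. Then $t_k^2-t_{k-1}^2=t_k$ and $t_k-t_{k-1}=(1+\sqrt{1-1/t_k})^{-1}$. Hence $\{t_k\}$ is increasing and concave, $t_k\ge(k+1)/2$ for $k\geq1$, and $t_k=k/2+O(\ln k)$.

Let $x_0,\dots,x_N$ be points of a Hilbert space and let $v_1,\dots,v_N\ge0$. Define $y_k$ as in the algorithm, and put $g_k:=(y_k-x_k)/\lambda_k$ and
$$\ell_k(x):=v_k+\frac{\|x_k-x\|^2-\|y_k-x\|^2}{2\lambda_k}=v_k+\langle g_k,x-x_k\rangle-\frac{\lambda_k}2\|g_k\|^2.$$
We call the sequence *admissible* if
$$\ell_k(0)\le0\quad\text{and}\quad\ell_k(x_j)\le v_j\qquad(1\le j,k\le N).\tag{7}$$
Its *ratio* is $2\lambda_1t_N^2v_N/\|x_0\|^2$.

We shall use the variables $s_k:=t_k^2x_k$, $u_0:=x_0$ and $u_k:=t_kx_k-(t_k-1)x_{k-1}$. By (3), $t_ky_k=(t_k-1)x_{k-1}+u_{k-1}$, and therefore
$$u_k=u_{k-1}-t_k\lambda_kg_k,\qquad s_k=s_{k-1}+t_ku_k.\tag{8}$$
In particular, $x_k$ is a convex combination of $u_1,\dots,u_k$.

**Lemma 3.1** *$W_N(\lambda)$ is the supremum of the ratios of admissible sequences. Moreover, $W_N(\lambda)\ge\lambda_1/(2\lambda_N)$.*

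*Proof* Take a run with $x^*=0$ and put $v_k=f(x_k)-f(x^*)$. Lemma 4.1 of [5] states that $\ell_k(x)\le f(x)-f(x^*)$ for all $x\in\Omega$. Hence the run is admissible.

Next, consider on the real line $\tilde x_0=1$, $\tilde g_k=\gamma:=1/(2\lambda_Nt_N^2)$ and $\tilde v_k=\gamma\tilde x_k$. By (8), $\tilde u_k\ge1/2$, so $\tilde x_k\ge1/2$. Since $\tilde\ell_k(x)=\gamma x-\lambda_k\gamma^2/2$, this sequence satisfies (7) strictly. Its ratio is at least $\lambda_1/(2\lambda_N)$.

It remains to approximate a given admissible sequence by a run. Replacing it by $(x_k,\varepsilon\tilde x_k)$, $v_k+\varepsilon^2\tilde v_k$ makes (7) strict. A further small perturbation in new dimensions makes $x_1,\dots,x_N$ linearly independent. The ratio changes arbitrarily little.

In the span of the points, choose $\bar g$ with $\langle\bar g,x_k\rangle=v_k$ for $k\ge1$. Let $\mathcal P=\operatorname{conv}\{0,x_1,\dots,x_N\}$, let $\Omega$ be the whole span, and put
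$$f(x):=\langle\bar g,x\rangle+\frac L2\operatorname{dist}(x,\mathcal P)^2.$$
This function is convex with an $L$-Lipschitz gradient, and $f(x_k)=v_k$, $\nabla f(x_k)=\bar g$.

Let the vertex $p_k$ maximize $\langle g_k-\bar g,\cdot\rangle$ on $\mathcal P$, and put $z_k=p_k+(g_k-\bar g)/L$. The projection of $z_k$ on $\mathcal P$ is $p_k$, so $\nabla f(z_k)=g_k$. The left side of (2) equals
$$\frac{\lambda_k}2\|g_k\|^2+\big(\ell_k(p_k)-\langle\bar g,p_k\rangle\big)+\frac{\|g_k-\bar g\|^2}L.$$
The middle term is negative, so (2) holds for large $L$. Finally, $-\bar g/L$ minimizes $f$ and tends to $0$ as $L\to\infty$, and $\min f\le f(0)=0$. □

Put $F_0:=0$ and $\lambda_0:=\lambda_1$, and define
$$F_k:=t_k^2v_k,\qquad K_k:=\frac{\|u_k\|^2}{2\lambda_k},\qquad E_k:=F_k+K_k,\qquad q_k:=\frac{t_k^2\lambda_k}2\|g_k\|^2.$$
Here $E_k$ is the energy used in [5], and the ratio is $F_N/E_0$. Write $\ell_k(x)=\langle g_k,x\rangle-b_k$, so that
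$$t_k^2b_k=\langle g_k,s_k\rangle+q_k-F_k.\tag{9}$$
For an admissible sequence, the numbers
$$b_k,\qquad D_{k,j}:=F_j-\langle g_k,s_j\rangle+t_j^2b_k\quad(j\ge0),\qquad\delta_k:=D_{k,k-1}+t_kb_k$$
are nonnegative, and $D_{k,k}=q_k$.

**Lemma 3.2** *Every admissible sequence satisfies*
$$E_k=\langle g_k,s_{k-1}\rangle+\frac{\|u_{k-1}\|^2}{2\lambda_k}-t_k^2b_k,\tag{10}$$
$$E_{k-1}-E_k=\delta_k+\Big(1-\frac{\lambda_{k-1}}{\lambda_k}\Big)K_{k-1}.\tag{11}$$

*Proof* By (8), $\|u_{k-1}\|^2/(2\lambda_k)=K_k+\langle g_k,s_k-s_{k-1}\rangle+q_k$. Together with (9), this gives (10). Substituting the definition of $D_{k,k-1}$ gives (11). □

## 4 An Improved Upper Bound

By (11), an increase of the parameter reduces only the kinetic part $K_k$ of the energy. In this section, we show that $K_k$ cannot be made very small without losing energy in another way. All sequences in this section are admissible.

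**Lemma 4.1** *For $1\le k<N$, we have $q_k\le12K_k+2(E_{k-1}-E_{k+1})$.*

*Proof* Put $\Delta=E_{k-1}-E_{k+1}\ge\delta_k+\delta_{k+1}$, $\zeta=g_{k+1}-g_k$ and $q'=t_k^2\lambda_k\|\zeta\|^2/2$. Then $t_k\|\zeta\|\|u_k\|=2\sqrt{q'K_k}$. The numbers $\phi_j=D_{k,j}-D_{k+1,j}$ satisfy
$$\phi_j-\phi_{j-1}=t_j(\langle\zeta,u_j\rangle+b_k-b_{k+1})\le t_j(\langle\zeta,u_j\rangle+b_k).$$
For $j=k$, the left side is at least $q_k-D_{k+1,k}-D_{k,k-1}$. Thus
$$q_k\le2\sqrt{q'K_k}+\Delta.\tag{12}$$
For $j=k+1$, the left side is at least $-q_{k+1}-q_k$. Using (8) and $2\langle\zeta,g_{k+1}\rangle=\|g_{k+1}\|^2-\|g_k\|^2+\|\zeta\|^2$, we get
$$\tfrac12t_{k+1}^2\lambda_{k+1}\big(\|\zeta\|^2-\|g_k\|^2\big)\le q_k+t_{k+1}\big(\|\zeta\|\|u_k\|+b_k\big).$$
Multiply by $t_k^2\lambda_k/(t_{k+1}^2\lambda_{k+1})\le t_k/t_{k+1}$ and use (12):
$$q'\le2q_k+2\sqrt{q'K_k}+\Delta\le6\sqrt{q'K_k}+3\Delta\le q'/2+18K_k+3\Delta.$$
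Hence $q'\le36K_k+6\Delta$. By (12), $q_k\le q'/6+6K_k+\Delta$, which proves the assertion. □

Assume that $E_N>0$, and put
$$w_k:=\sqrt{2\lambda_kE_k},\qquad\Sigma_k:=w_1+\dots+w_k,\qquad m_k:=\Sigma_k/w_k\ge1.$$
Then $\|u_k\|\le w_k$ and, by (8), $\|s_k\|\le t_k\Sigma_k$.

**Lemma 4.2** *For $1\le k<N$, we have*
$$\ln\frac{E_{k-1}}{E_{k+1}}\ge\frac{1-\lambda_k/\lambda_{k+1}}{87m_k^2}\qquad\text{and}\qquad w_{k+1}\le3\Sigma_k.$$

*Proof* By (9),
$$F_k\le\|g_k\|\|s_k\|+q_k\le2m_k\sqrt{q_kE_k}+q_k\le E_k/2+3m_k^2q_k.$$
With $\Delta$ as above, Lemma 4.1 gives $E_k\le6m_k^2q_k+2K_k\le m_k^2(74K_k+12\Delta)$. By (11), $(1-\lambda_k/\lambda_{k+1})K_k\le\Delta$. Therefore
$$\frac{1-\lambda_k/\lambda_{k+1}}{86m_k^2}\le\frac\Delta{E_k}\le\frac{E_{k-1}}{E_{k+1}}-1,$$
and the first inequality follows from $\ln(1+x)\ge x/(1+x)$.

Next, $t_{k+1}y_{k+1}=s_k/t_{k+1}+u_k$ has norm at most $2\Sigma_k$. Put $\xi=t_{k+1}\|x_{k+1}\|$. The condition $\ell_{k+1}(0)\le0$ gives $0\le2\lambda_{k+1}F_{k+1}\le4\Sigma_k^2-\xi^2$, and (8) gives $\|u_{k+1}\|\le\xi+\Sigma_k$. Hence $w_{k+1}^2\le5\Sigma_k^2+2\xi\Sigma_k\le9\Sigma_k^2$. □

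**Theorem 4.1** *There is an absolute constant $c>0$ such that, if $N\ge2$, $\Gamma\ge6$ and $\lambda_N\ge e^\Gamma\lambda_1$, every run of the accelerated inexact PPA satisfies*
$$f(x_N)-f(x^*)\le\frac{\|x_0-x^*\|^2}{2\lambda_1t_N^2}\,e^{-c\psi_N(\Gamma)}.$$

*Proof* We may assume that $E_N>0$. It suffices to show that $\mathcal L:=\ln(E_0/E_N)\ge c\psi_N(\Gamma)$.

Let $k_0=1$, and let $k_{i+1}$ be the first index in $(k_i,N]$ with $w_{k_{i+1}}\ge2w_{k_i}$. Let $k_J$ be the last index so defined. For $0\le i<J$, put
$$\mu_i:=\sum_{l=0}^i2^{1+l-i}(k_{l+1}-k_l),\qquad\text{so that}\quad\sum_i\mu_i\le4N.$$
For $k<k_{i+1}$, we have $\Sigma_k\le\mu_iw_{k_i}$. Thus $w_{k_{i+1}}\le3\mu_iw_{k_i}$ by Lemma 4.2. Also $w_N\le2w_{k_J}$ and $w_N^2/w_1^2\ge e^{\Gamma-\mathcal L}$. The inequality of arithmetic and geometric means gives
$$\Gamma\le\mathcal L+\ln4+2J\ln(12N/J),\tag{13}$$
where the last term is zero if $J=0$.

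We claim that
$$\sum_{k=k_i}^{k_{i+1}-1}\ln\frac{E_{k-1}}{E_{k+1}}\ge\frac1{464\mu_i^2}.$$
If $w_k<w_{k_i}/2$ for some $k$ in this range, then $E_k<E_{k_i}/4$ and the sum exceeds $\ln4$. Otherwise, $m_k\le2\mu_i$ throughout the range. Since $\lambda_{k_{i+1}}\ge4\lambda_{k_i}$, we have $\sum_k(1-\lambda_k/\lambda_{k+1})\ge3/4$, and Lemma 4.2 proves the claim. Summing over $i$ and using Jensen's inequality, we obtain
$$2\mathcal L\ge\frac{J^3}{464\,(4N)^2}.\tag{14}$$

If $\mathcal L\ge\Gamma/4$, we are done, because $\psi_N(\Gamma)\le\Gamma$. Otherwise, (13) gives $\Gamma\le4J\ln(12N/J)\le4\sqrt{12NJ}$. Hence $12N/J\le(48N/\Gamma)^2$, and so $\Gamma\le8J\ln(48N/\Gamma)$. Since $\ln48<4$, this implies $J^3/N^2\ge\psi_N(\Gamma)/32^3$ both for $\Gamma\le N$ and for $\Gamma>N$. Now (14) completes the proof. □

## 5 A Matching Lower Bound

In this section, we construct runs which lose almost no energy. They consist of *excursions*. In an excursion, $n$ steps bring $u_k$ to zero and lose only a fraction $O(n^{-2})$ of the energy. The parameter is then multiplied by a large factor, which by (11) costs nothing, and one step makes all the energy kinetic again. With $N/n$ excursions, we get $\Gamma\gtrsim(N/n)\ln n$ at a loss of order $N/n^3$.

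Each excursion takes place on a maximum of coordinates, as in the classical lower bounds of [16], with a common linear term added.

**Lemma 5.1** *Let $n\ge30$, let $a=0$ or $a\ge30$, and put $\bar a=a+n+1$. There are $\theta\ge1-8/n^2$ and $\rho\ge n$, depending only on $a$ and $n$, with the following property.*

*Suppose that $\lambda_{a+1}=\dots=\lambda_{a+n}$ and $\lambda_{\bar a}=\rho\lambda_{a+1}$. Let $0\ne U\in\mathbb R^{n+1}$, and put $o=-U/(t_a-1)$ if $a>0$ and $o=0$ if $a=0$. Then there are a convex function $\varphi\ge0$ with $\varphi(0)=\varphi(o)=0$, and a solution of (8) for $k>a$ with $s_a=0$, $u_a=U$ and $u_k=0$ for $k>\bar a$, such that, with $v_k=\varphi(x_k)$:*

1. *$\ell_k\le\varphi$ for $a<k\le\bar a$, and $v_k=0$ for $k\ge\bar a$;*
2. *$F_{a+n}=K_{\bar a}=\theta\|U\|^2/(2\lambda_{a+1})$;*
3. *every $x\in\{0,o\}\cup\{x_k\mid k>a\}$ satisfies*
$$\langle u_{\bar a},x\rangle\le\langle u_{\bar a},x_{\bar a}\rangle=\frac{\|u_{\bar a}\|^2}{2t_{\bar a}}\qquad\text{and}\qquad\langle o,x\rangle\le\|o\|^2.$$

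*Proof* By rotation and scaling, we may take $\lambda_{a+1}=1$ and choose $U$ ourselves. Put $h_i=t_{a+i}$, $\tau_i=h_1+\dots+h_i$, $\tau_0=0$ and $\tau=\tau_n$. Concavity gives $h_i\ge ih_{n+1}/(n+1)$ for $i\le n$, so $\tau\ge nh_{n+1}/2$.

Define $\alpha_i$ backwards from $\alpha_n=h_n$ by
$$\alpha_{i+1}=\Big(1-\frac{h_i}{2\tau_i}\Big)\alpha_i+\frac{h_i}{2\tau_i}h_i\qquad(1\le i<n).$$
Since $h_i\le h_n$, induction gives $\alpha_1\ge\dots\ge\alpha_n$. The numbers $\beta_i=\alpha_i\tau_{i-1}$ increase, because
$$\beta_{i+1}=\beta_i+h_i(h_i+\alpha_i)/2.\tag{15}$$
With an orthonormal basis $e_0,\dots,e_n$, put
$$G_i=e_0+\sqrt{\alpha_i/h_i}\,e_i,\qquad U=\sum_{i=1}^nh_iG_i,\qquad\varphi(x)=\max\{0,\langle G_1,x\rangle,\dots,\langle G_n,x\rangle\}.$$
Clearly $\varphi(0)=\varphi(o)=0$.

*The first $n$ steps.* Take $g_{a+j}=G_j$ for $1\le j\le n$. By (8), $u_{a+n}=0$ and $s_{a+j}=\sum_ih_i\min\{\tau_j,\tau_{i-1}\}G_i$. With $X_j=\langle e_0,s_{a+j}\rangle$, we have
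$$\langle G_i,s_{a+j}\rangle=X_j+\alpha_i\min\{\tau_j,\tau_{i-1}\}.$$
The monotonicity of $\alpha_i$ and $\beta_i$ shows that $F_{a+j}=\varphi(s_{a+j})=X_j+\beta_{\min\{j+1,n\}}$. Since $q_{a+j}=h_j(h_j+\alpha_j)/2$, equations (9) and (15) give $b_{a+j}=0$ for $j<n$, and $b_{a+n}>0$. Thus $\ell_{a+j}\le\varphi$.

Write $F=F_{a+n}$. We have $X_n=\sum_{i<l}h_ih_l$ and $\|U\|^2=\tau^2+\sum_ih_i\alpha_i\ge\tau(\tau+h_n)$. Summing (15) gives
$$F=X_n+\beta_n=\tfrac12\|U\|^2-h_n^2.$$
Hence $\theta:=2F/\|U\|^2\ge1-8/n^2$, and in particular $3F\ge\tau(\tau+h_n)$.

*The last step.* Take $\rho=F/h_{n+1}^2\ge n^2/12\ge n$ and $g_{\bar a}=G_n$. Then
$$u_{\bar a}=-\rho h_{n+1}G_n,\qquad s_k=s_{a+n}-FG_n\quad(k\ge\bar a).$$
Since $\|G_n\|^2=2$, we obtain $K_{\bar a}=q_{\bar a}=F$ and
$$\langle G_i,s_{\bar a}\rangle=\beta_i-\beta_n\le0\quad(i<n),\qquad\langle G_n,s_{\bar a}\rangle=-F.$$
So $v_k=0$ for $k\ge\bar a$, and $b_{\bar a}=0$ by (9). This proves items 1 and 2 and the equality in item 3.

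*The two half-spaces.* The first inequality in item 3 says that $\langle G_n,x\rangle\ge-F/t_{\bar a}^2$. This is clear for $0$ and for all $x_k$ with $k>a$. If $a\geq30$, then $15\le t_a\le\tau/30$, so
$$3t_{\bar a}^2=3(t_a^2+\tau+h_{n+1})\le\tau(t_a/10+6)\le\tau(t_a-1).$$
Therefore $\langle G_n,o\rangle=-(\tau+h_n)/(t_a-1)\ge-F/t_{\bar a}^2$.

The second inequality is trivial for $a=0$. For $a>0$, it says that $\langle U,x\rangle\ge-\|U\|^2/(t_a-1)$, and only the points $x_k$ with $k\ge\bar a$ need checking. For $i<n$, we have $\beta_n-\beta_i\le h_n(\tau_{n-1}-\tau_{i-1})\le h_n(\tau-\tau_i)$. Hence
$$-\langle U,s_{\bar a}\rangle=\sum_{i<n}h_i(\beta_n-\beta_i)+h_nF\le h_n(X_n+F)\le h_n\|U\|^2.$$
Dividing by $t_k^2\ge h_n(t_a-1)$ finishes the proof. □

We now join excursions lying in orthogonal subspaces. Item 3 is what makes the connecting steps admissible.

**Lemma 5.2** *Let $n_1,\dots,n_J\ge30$, $a_1=0$, $a_{j+1}=a_j+n_j+2$ and $N=a_J+n_J$. Let $\theta_j$ and $\rho_j\ge n_j$ be given by Lemma 5.1 for $(a_j,n_j)$. Let $\lambda_k=\rho_j\lambda_{k-1}$ if $k=\bar a_j:=a_{j+1}-1$, and $\lambda_k=\lambda_{k-1}$ otherwise. Then*
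$$W_N(\lambda)\ge\exp\Big(-\sum_{j=1}^J\frac{16}{n_j^2}-\sum_{j=2}^J\frac{12}{a_j}\Big).\tag{16}$$

*Proof* We work in the orthogonal sum of the spaces $\mathbb R^{n_j+1}$. In the $j$th space, take the excursion with data $U_j,o_j,\varphi_j$. For $j\geq2$, extend it backwards by $x_k^{(j)}=o_j$ for $k<a_j$. This agrees with $x^{(j)}_{a_j}=0$ and $u^{(j)}_{a_j}=U_j$.

Choose $U_1\ne0$ and then, successively,
$$\|U_{j+1}\|^2=\kappa_{j+1}\big\|u^{(j)}_{\bar a_j}\big\|^2,\qquad\kappa_{j+1}:=\Big(1-\frac1{t_{a_{j+1}}}\Big)^2\Big(1-\frac1{t_{\bar a_j}}\Big)\ge1-\frac6{a_{j+1}}.$$
Put $o=(o_1,\dots,o_J)$, $\varphi(x)=\sum_j\varphi_j(x^{(j)})$ and $v_k=\varphi(x_k)$. We show that $\ell_k(x)\le\varphi(x)$ for all $x\in\{o,x_1,\dots,x_N\}$.

If $a_j<k\le\bar a_j$, only the $j$th component contributes to $y_k-x_k$ and to $v_k$. Item 1 gives $\ell_k(x)\le\varphi_j(x^{(j)})\le\varphi(x)$.

If $k=a_{j+1}$, then $v_k=0$, and only the components $j$ and $j+1$ contribute to $\|y_k-x\|^2-\|x_k-x\|^2$. Put $u=u^{(j)}_{k-1}$. In component $j$, we have $y_k-x_k=u/t_k$ and $x_k=(1-1/t_k)x_{k-1}$. By item 3, its contribution is
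$$\frac{\|u\|^2}{t_k^2}+\frac2{t_k}\big\langle u,x_k^{(j)}-x^{(j)}\big\rangle\ge\frac{\|u\|^2}{t_k^2}\Big(1-\frac1{t_{k-1}}\Big)=\|o_{j+1}\|^2.$$
In component $j+1$, we have $y_k=o_{j+1}$ and $x_k=0$. By item 3, its contribution is at least $-\|o_{j+1}\|^2$. Thus $\ell_k(x)\le0\le\varphi(x)$.

Since $\varphi(o)=0$, the sequence translated by $-o$ is admissible. As $\|x_0-o\|=\|U_1\|$, item 2 shows that its ratio is $\prod_j\theta_j\prod_{j\ge2}\kappa_j$. Lemma 3.1 and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ give (16). □

**Theorem 5.1** *The two-sided bound (6) holds. Consequently, for any $\Gamma_N\ge6$, as $N\to\infty$,*
$$\Phi_N(\Gamma_N)\to1\iff\frac{\Gamma_N}{N^{2/3}\ln N}\to0,\qquad\Phi_N(\Gamma_N)\to0\iff\frac{\Gamma_N}{N^{2/3}\ln N}\to\infty.$$

*Proof* The upper bound is Theorem 4.1. For $\Gamma\le N$, put $\nu=(N/\Gamma)\ln(eN/\Gamma)$, so that $\psi_N(\Gamma)=N/\nu^3$.

If $\Gamma>N$, or $\nu<120$, or $N<5000$, then $\Gamma+\ln2\le C(\psi_N(\Gamma)+N^{-1/5})$. In these cases, the bound $\Phi_N(\Gamma)\ge e^{-\Gamma}/2$ from Lemma 3.1 suffices.

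Otherwise, put
$$n=\big\lfloor\min\{\nu/4,N^{2/5}\}\big\rfloor\ge30,\qquad J=\Big\lfloor\frac{N+2}{n+2}\Big\rfloor.$$
Apply Lemma 5.2 with $n_j=n$ for $j<J$ and $n_J=N-(J-1)(n+2)\ge n$. Since $N\ge6n$, we have $N/(2n)\le J-1$ and $J\le N/n$. The function $(\ln x)/x$ decreases for $x\ge e$, and $(\nu/4)^2\ge eN/\Gamma$. Hence
$$\ln\frac{\lambda_N}{\lambda_1}\ge\frac{N\ln n}{2n}\ge\frac{2N\ln(\nu/4)}\nu\ge\Gamma.$$
By (16) and $n\le N^{2/5}$,
$$-\ln W_N(\lambda)\le\frac{16N}{n^3}+\frac{12(1+\ln N)}n=O\Big(\frac N{n^3}\Big)=O\big(\psi_N(\Gamma)+N^{-1/5}\big).$$
This proves (6). The equivalences follow because $\psi_N$ is increasing and $\psi_N(\gamma N^{2/3}\ln N)\to27\gamma^3$ for every $\gamma>0$. □

The parameters need not depend on the number of steps.

**Theorem 5.2** *For every $\varepsilon>0$, there is a nondecreasing sequence $\lambda$ such that $k^{-2/3}\ln\lambda_k\to\infty$ and $W_N(\lambda)\ge1-\varepsilon$ for infinitely many $N$.*

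*Proof* Take $n_j=\lceil A\sqrt j\ln(j+2)\rceil$ with $A\ge30$. Define $\lambda$ as in Lemma 5.2, noting that it does not depend on $J$. The sums in (16) are $O(1/A)$ uniformly in $J$. So for large $A$, we have $W_N(\lambda)\ge1-\varepsilon$ at every $N=a_J+n_J$.

For $a_j\le k<a_{j+1}$, we have $k^{2/3}=O(j\ln^{2/3}j)$. On the other hand, $\ln(\lambda_k/\lambda_1)\ge\sum_{i<j}\ln n_i$, and this sum is of order $j\ln j$. □

**Remark 5.1** For this sequence, (5) shows that the unaccelerated algorithm has error $o(e^{-N^{2/3}})\|x_0-x^*\|^2$. With the same parameters and the same criterion, the worst-case error of the accelerated algorithm is infinitely often at least $(1-\varepsilon)\|x_0-x^*\|^2/(2\lambda_1t_N^2)$.

## 6 Polynomially Growing Parameters

The parameters in Sect. 5 grow by rare large jumps. We now assume instead that the nondecreasing sequence $\lambda$ satisfies
$$\sum_k\Big|\frac{\lambda_k}{\lambda_{k-1}}-1-\frac pk\Big|<\infty\quad\text{for some }p>0.\tag{17}$$
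This covers $\lambda_k=k^p$ and implies $\lambda_k\asymp k^p$. In this section, constants may depend on $\lambda$.

We use a discrete counterpart of the subcritical energies of [10–12]. Put $r=p/6$, $r'=r(1+2r)$ and
$$B_k:=\Big(\frac12-\frac r{t_k}\Big)\|u_k\|^2+r\langle x_k,u_k\rangle+\frac{r'}2\|x_k\|^2,\qquad H_k:=F_k+\frac{B_k}{\lambda_k}.$$
Since $r'>r^2$, we have $H_k\asymp E_k+\|x_k\|^2/\lambda_k$ for large $k$.

**Lemma 6.1** *Under (17), there is a summable sequence $\{\eta_k\}$ such that every admissible sequence satisfies, for $k$ beyond an index depending only on $\lambda$,*
$$\Big|H_k-\Big(1-\frac p{3k}\Big)H_{k-1}+Z_k\Big|\le\eta_kH_{k-1},\qquad\text{where}\quad0\le Z_k\le C\Big(\delta_k+\frac{\|x_{k-1}\|^2}{k\lambda_k}\Big).$$

*Proof* Write $\epsilon=1/t_k$, $x=x_{k-1}$ and $u=u_{k-1}$. Since $x_k=(1-\epsilon)x+\epsilon u_k$,
$$\lambda_kH_k=\lambda_kE_k+(r+r'\epsilon)(1-\epsilon)\langle x,u_k\rangle+\frac{r'}2\big((1-\epsilon)^2\|x\|^2+\epsilon^2\|u_k\|^2\big).$$
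Multiplying (10) by $\epsilon\lambda_k$ and using (8) gives
$$(1-\epsilon)\langle x,u_k\rangle=(1-\epsilon)\langle x,u\rangle+\frac\epsilon2\|u\|^2-\epsilon\lambda_kE_k-\lambda_kt_kb_k.$$
Substitute this, and then substitute $E_k=F_{k-1}+\|u\|^2/(2\lambda_k)-\delta_k$. Since $K_k\le E_k\le E_{k-1}$, we obtain, up to an error $O(\epsilon^2\lambda_kH_{k-1})$,
$$\lambda_kH_k=(1-r\epsilon)\lambda_k(F_{k-1}-\delta_k)-(r+r'\epsilon)\lambda_kt_kb_k+\frac{\|u\|^2}2+r(1+2r\epsilon)\langle x,u\rangle+\frac{r'}2(1-2\epsilon)\|x\|^2.$$
Up to an error of the same order, the last three terms equal $(1+2r\epsilon)B_{k-1}-r'(1+r)\epsilon\|x\|^2$.

By (17) and $\epsilon=2/k+O(k^{-2}\ln k)$, both $1-r\epsilon$ and $(1+2r\epsilon)\lambda_{k-1}/\lambda_k$ differ from $1-p/(3k)$ by absolutely summable sequences. The assertion follows with
$$Z_k=(1-r\epsilon)\delta_k+(r+r'\epsilon)t_kb_k+r'(1+r)\epsilon\|x\|^2/\lambda_k.\qquad\square$$

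**Theorem 6.1** *Let the nondecreasing sequence $\lambda$ satisfy (17).*

1. *We have $W_N(\lambda)\asymp N^{-p/3}$. That is, the worst-case error of the accelerated inexact PPA has exact order $N^{-2-p/3}\|x_0-x^*\|^2$.*
2. *For every integer $m\ge3$, there are a Lipschitz convex function $f$ on $\ell^2$ with $\min f=f(0)=0$ and a point $x_0$ such that the exact steps $x_k=\operatorname{prox}_{\lambda_kf}(y_k)$, with the momentum (3), satisfy*
$$f(x_k)\asymp k^{-2-p/3}\quad\text{and}\quad\|x_k\|\asymp k^{p/3-1/m}\qquad(k\to\infty).$$
*In particular, $\|x_k\|\to\infty$ if $m>3/p$.*

*Proof* At any fixed index, $H_k=O(\|x_0\|^2)$ by (8) and (11). Lemma 6.1 then gives $F_N=O(N^{-p/3}\|x_0\|^2)$, which is the upper bound in item 1. The lower bound will follow from item 2 and Lemma 3.1, because the sequence constructed below is admissible.

*Construction.* The coordinates of $s_k$ will be discrete analogues of quadratic B-splines. Put $k_i=2i^m$ for $i\ge0$, $\Lambda_k=\sum_{l\le k}t_l\lambda_l$ and $\Delta_i=\Lambda_{k_i}-\Lambda_{k_{i-1}}$. Let $\chi_i(k)$ equal $1$ at $k_i$, vanish at the other knots, and be affine in $\Lambda_k$ between consecutive knots. Put
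$$M_i^-=\sum_{l\le k_i}t_l\chi_i(l),\qquad M_i^+=\sum_{l>k_i}t_l\chi_i(l),\qquad M_i=M_i^-+M_i^+.$$
Let $Q_0=0$ and $Q_i=\omega_ie_i$ for $i\ge1$, where $\omega_1=1$ and the other $\omega_i>0$ are chosen below. Define
$$U_i=\frac{Q_{i+1}-Q_i}{M_i},\qquad u_k=\sum_{i\ge0}\chi_i(k)U_i,\qquad G_i=\frac{U_{i-1}-U_i}{\Delta_i}.$$
By (8), $g_k=G_i$ for $k_{i-1}<k\le k_i$, and
$$S_i:=s_{k_i}=(M_i^+Q_i+M_i^-Q_{i+1})/M_i.$$

For $i\ge1$, put $\xi=M_i^+\omega_i^2/M_i^2$, $\xi'=M_i^-\omega_{i+1}^2/M_i^2$, $A=1+M_i/M_{i-1}$ and $A'=1+M_i/M_{i+1}$. Then
$$\Delta_i\langle G_i,S_i\rangle=A\xi-\xi',\qquad\Delta_{i+1}\langle G_{i+1},S_i\rangle=A'\xi'-\xi.$$
Choose $\omega_{i+1}$ so that these two inner products have a common value $V_i$. Explicitly,
$$\xi'=\frac{\Delta_i+A\Delta_{i+1}}{A'\Delta_i+\Delta_{i+1}}\,\xi,\qquad V_i=\frac{(AA'-1)\,\xi}{A'\Delta_i+\Delta_{i+1}}>0.\tag{18}$$
Put $V_0=0$ and $f(x)=\sup\{0,\langle G_1,x\rangle,\langle G_2,x\rangle,\dots\}$.

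*The steps are exact.* Let $k_{i-1}\le k\le k_i$. If $\langle\zeta,G_i\rangle\ge0$, then $\langle\zeta,u_k\rangle$ is nonincreasing on this range, so
$$\langle\zeta,s_k\rangle\ge\min\{\langle\zeta,S_{i-1}\rangle,\langle\zeta,S_i\rangle\}.\tag{19}$$
We have $s_k=Q_i-\alpha U_{i-1}+\beta U_i$ with $\alpha,\beta\ge0$. Together with (19) for $\zeta=e_i$, this shows that $s_k$ is a convex combination of $Q_{i-1},Q_i,Q_{i+1}$.

The vector $G_j$ is supported on $\{j-1,j,j+1\}$, and its only positive coordinate is the $j$th. Hence $\langle G_j,s_k\rangle\le0$ for $|j-i|\ge2$. For the same reason, the numbers $\langle G_{i\pm1},G_i\rangle$, $\langle G_{i+1},S_{i-1}\rangle$ and $\langle G_{i-1},S_i\rangle$ are nonpositive. Here and below, $G_{i-1}$ is omitted if $i=1$. Applying (19) to $G_i$ and to $G_i-G_{i\pm1}$ gives
$$\langle G_i,s_k\rangle\ge\min\{V_{i-1},V_i\}\ge0,\qquad\langle G_i,s_k\rangle\ge\langle G_{i\pm1},s_k\rangle.$$
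Thus $f(s_k)=\langle G_i,s_k\rangle$ throughout the range. Consequently $g_k\in\partial f(x_k)$ for all $k\geq1$, and the steps are exact.

With $v_k=f(x_k)$, we have $\ell_k(x)=\langle g_k,x\rangle-\lambda_k\|g_k\|^2/2\le f(x)$, so the sequence is admissible. Since $F_{k-1}=\langle g_k,s_{k-1}\rangle$, we also have $\delta_k=q_k$.

*The rate.* Let $i$ be large and $k_{i-1}\le k\le k_i$. Put $n=k_i-k_{i-1}\asymp k^{1-1/m}$ and $P=\omega_i/(k_in)$. For $|j-i|\le2$, we have $M_j^\pm\asymp kn$ and $\Delta_j\asymp\lambda_kkn$. By (18), $\omega_{i\pm1}\asymp\omega_i$ and $V_{i-1}\asymp V_i\asymp P^2/\lambda_k$. Hence
$$\|s_k\|\asymp knP,\qquad\|u_k\|=O(P),\qquad\|G_i\|=O\Big(\frac P{\lambda_kkn}\Big).$$
Since $\min\{V_{i-1},V_i\}\le F_k\le\|G_i\|\|s_k\|$, it follows that $H_k\asymp F_k\asymp P^2/\lambda_k$. Moreover,
$$q_k=O\big(k^{-2+2/m}H_{k-1}\big),\qquad\|x_k\|^2/\lambda_k\asymp k^{-2/m}H_k.\tag{20}$$
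As $m\ge3$, the ratios $Z_k/H_{k-1}$ in Lemma 6.1 are summable. Therefore $H_k\asymp k^{-p/3}$, and (20) gives both estimates of item 2. Finally, $\|G_i\|=O(f(x_k)/\|x_k\|)\to0$, so $f$ is Lipschitz continuous. □

**Remark 6.1** Under (17), the bound (5) for the unaccelerated algorithm is $O(N^{-1-p})$. Theorem 6.1 shows that the momentum (3) makes the worst-case rate strictly slower when $p>3/2$, even if every subproblem is solved exactly.

## 7 Conclusions

The dependence of the He–Yuan bound on $\lambda_1$ alone is a property of their algorithm. In the dimension-free worst case, knowledge of $\lambda_N/\lambda_1$ improves the bound asymptotically only when its logarithm reaches the order $N^{2/3}\ln N$, and (6) gives the order of the exponent beyond that point. Regular polynomial growth does help, but only by the cube root of $\lambda_N/\lambda_1$. Growing parameters should therefore be combined with an adapted momentum, as in [3, 7, 8].

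The examples of Sect. 5 use specially chosen parameters and the full tolerance in (2). We have not determined the corresponding threshold for exact steps or in a fixed dimension.
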